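# A short proof of the limit theorem for empirical Wasserstein distances on finite spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests and confidence intervals for the Wasserstein distance on a finite space rest on a limit theorem of Sommerfeld and Munk. Its known proofs use either directional Hadamard differentiability or the vertices and bases of a linear program. We prove all four parts of the theorem with neither. One comparison of distribution functions shows that, with probability tending to one, every dual solution of the empirical problem also solves the population problem. The theorem then follows from the central limit theorem by continuous mapping. The comparison holds within an explicit, sharp radius and also yields a bound on the speed of convergence.

## 1 Introduction

The *Wasserstein distance* compares two probability measures by the least cost of moving one onto the other. Its empirical version serves as a statistic in clinical trials (Munk and Czado, 1998), image retrieval (Rubner et al., 2000) and metagenomics (Evans and Matsen, 2012). Such data often take only finitely many values. For this case Sommerfeld and Munk (2018) found the limiting distribution, for one and two samples and for equal and unequal population measures. The purpose of this paper is to give a simpler proof of their theorem.

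**Wasserstein distance on finite spaces.** Let $(\mathcal X,d)$ be a metric space with $N$ points and let $p\ge1$. Probability measures on $\mathcal X$ are written as vectors in $\mathbb R^{\mathcal X}$. As in Sommerfeld and Munk (2018), $\mathcal P_{\mathcal X}$ is the set of those with strictly positive entries. For any probability vectors $r,s$,

$$
W_p^p(r,s)=\min_{w\in\Pi(r,s)}\sum_{x,y\in\mathcal X}d^p(x,y)\,w_{x,y},\tag{1}
$$

where $\Pi(r,s)$ consists of the probability vectors on $\mathcal X\times\mathcal X$ with marginals $r$ and $s$. This set is non-empty and compact, so a minimizer exists. We call it an *optimal plan*.

### 1.1 Overview of main results

**Distributional limits.** We prove the Sommerfeld–Munk theorem (Theorem 1) in full, with no uniqueness or non-degeneracy assumption. It is deduced from a deterministic statement (Theorem 2). Let $\delta$ be the smallest non-zero entry of an optimal plan for $(r,s)$. If the marginals move by less than $\delta$ in total variation, then no new dual solutions appear. The increment of $W_p^p$ is therefore *equal* to a fixed, positively homogeneous function of the perturbation, and there is no remainder to estimate.

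**Proof strategy.** Subtracting a dual solution of the original problem from one of the perturbed problem gives two functions $f$ and $g$ on $\mathcal X$. They satisfy $f_x\le g_y$ along the original optimal plan and $f_x\ge g_y$ along the perturbed one. The two plans have nearly the same marginals, so the distribution functions of $f$ and $g$ nearly agree. But a single strict inequality along the original plan would separate them by at least $\delta$. This is display (10) below, and it carries the whole argument.

### 1.2 Related work

**Proofs by differentiation.** Sommerfeld and Munk (2018) take the directional derivative of (1) from the sensitivity theory of linear programs. They upgrade it to a Hadamard derivative using a Lipschitz bound from the gluing lemma and a result of Shapiro (1990). They then apply the delta method for non-linear derivatives (Römisch, 2004). Tameling et al. (2019) extend this approach to countable spaces.

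Hundrieser et al. (2022) and del Barrio et al. (2022) treat much more general settings. They confine the dual variables to a bounded class, differentiate the supremum over it, and again use the delta method. See del Barrio et al. (2025) for a survey.

**Proofs by polyhedral geometry.** The closest earlier work is that of Klatt et al. (2020, Proposition 3.5). They already avoid differentiation, by tracking the optimal bases of a general linear program. Liu et al. (2023, Proposition 2) state that bases which are optimal after a sufficiently small perturbation were optimal before it. Theorem 2 is a counterpart of that statement. The local identity it contains is classical, apart from the value of the radius, because the value of a linear program is piecewise linear (Walkup and Wets, 1969).

In its shortest form, the polyhedral route needs three steps after duality:

1. Remove a redundant constraint, since the dual polyhedron contains a line and has no vertices.
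2. Use the fundamental theorem of linear programming to reduce to finitely many vertices, and discard those not optimal for $(r,s)$.
3. Show that the dual optimal set is the convex hull of the remaining vertices, in order to identify the limit.

Display (10) replaces all three. It applies to arbitrary dual solutions, so these need not be normalized, bounded or extreme.

**Origin of the ingredients.** Comparing two potentials on the sets where one exceeds the other is a familiar device in uniqueness proofs, going back to Aleksandrov (see McCann, 1995). That an arc with large flow stays tight when supplies change slightly is known from minimum cost flow algorithms (Orlin, 1993), where it is obtained by augmenting along paths. Our contribution is to derive the second fact from the first device in one display, and to observe that the limit theorem needs no more. We have not seen this proof elsewhere.

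**Organization of the paper.** Section 2 contains the theorem and its complete proof. Section 3 applies the explicit radius to the speed of convergence. Section 4 discusses sharpness and scope.

## 2 Distributional limits

### 2.1 Main result

Write $\langle u,u'\rangle=\sum_xu_xu'_x$. Call a pair $(u,v)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$ *feasible* if $u_x+v_y\le d^p(x,y)$ for all $x,y$. Put

$$
\begin{aligned}
\Phi_p^*&=\{u\in\mathbb R^{\mathcal X}: u_x-u_y\le d^p(x,y)\text{ for all }x,y\},\\
\Phi_p^*(r,s)&=\{(u,v)\text{ feasible}:\langle u,r\rangle+\langle v,s\rangle=W_p^p(r,s)\}.
\end{aligned}
$$

Let $\Sigma(r)=\operatorname{diag}(r)-rr^{\top}$ be the multinomial covariance matrix, and let $\Rightarrow$ denote convergence in distribution.

**Theorem 1** (Sommerfeld and Munk, 2018). *Let $p\ge1$ and $r,s\in\mathcal P_{\mathcal X}$. Let $\hat r_n$ and $\hat s_m$ be the empirical measures of independent observations $X_1,\dots,X_n\sim r$ and $Y_1,\dots,Y_m\sim s$. Let $G\sim\mathcal N(0,\Sigma(r))$ and $H\sim\mathcal N(0,\Sigma(s))$ be independent. In* a) *and* b) *let $n\to\infty$. In* c) *and* d) *let $n\wedge m\to\infty$ with $m/(n+m)\to\lambda\in[0,1]$, and put $\rho_{n,m}=(nm/(n+m))^{1/2}$.*

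a) **(One sample, null hypothesis)**

$$
n^{\frac1{2p}}W_p(\hat r_n,r)\Rightarrow\Big\{\max_{u\in\Phi_p^*}\langle G,u\rangle\Big\}^{1/p}.\tag{2}
$$

b) **(One sample, alternative)** *If $r\ne s$, then*

$$
\sqrt n\,\big(W_p(\hat r_n,s)-W_p(r,s)\big)\Rightarrow\frac1pW_p^{1-p}(r,s)\max_{(u,v)\in\Phi_p^*(r,s)}\langle G,u\rangle.\tag{3}
$$

c) **(Two samples, null hypothesis)** *If $r=s$, then*

$$
\rho_{n,m}^{1/p}\,W_p(\hat r_n,\hat s_m)\Rightarrow\Big\{\max_{u\in\Phi_p^*}\langle G,u\rangle\Big\}^{1/p}.\tag{4}
$$

d) **(Two samples, alternative)** *If $r\ne s$, then*

$$
\rho_{n,m}\big(W_p(\hat r_n,\hat s_m)-W_p(r,s)\big)\Rightarrow\frac1pW_p^{1-p}(r,s)\max_{(u,v)\in\Phi_p^*(r,s)}\Big\{\sqrt\lambda\,\langle G,u\rangle+\sqrt{1-\lambda}\,\langle H,v\rangle\Big\}.\tag{5}
$$

The original statement of c) has $\lambda\in(0,1)$. The endpoints need no extra work.

From probability we use the multivariate central limit theorem, the continuous mapping theorem and Slutsky's lemma. We quote two further textbook facts. One is that a real-valued convex function on a finite-dimensional vector space is continuous (Rockafellar, 1970, Corollary 10.1.1). The other is duality, on which all the proofs in Section 1.2 also rely.

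### 2.2 Duality

If a linear program $\min\{c^\top w:Aw=b,\ w\ge0\}$ has an optimal solution, then so does $\max\{b^\top z:A^\top z\le c\}$, and the two values agree (Luenberger and Ye, 2008, Section 4.2). Applied to (1), this says that for all probability vectors $r,s$,

$$
W_p^p(r,s)=\max_{(u,v)\text{ feasible}}\big\{\langle u,r\rangle+\langle v,s\rangle\big\}.\tag{6}
$$

Thus $\Phi_p^*(r,s)$ is the non-empty set of maximizers.

Let $(\xi,\eta)$ be a random pair whose law is an optimal plan for $(r,s)$. For feasible $(u,v)$, the variable $d^p(\xi,\eta)-u_\xi-v_\eta$ is non-negative and has mean $W_p^p(r,s)-\langle u,r\rangle-\langle v,s\rangle$. This gives the usual slackness condition: for feasible $(u,v)$,

$$
(u,v)\in\Phi_p^*(r,s)\quad\text{if and only if}\quad u_\xi+v_\eta=d^p(\xi,\eta)\ \text{almost surely}.\tag{7}
$$

### 2.3 Exact local formula for the Wasserstein distance

Fix probability vectors $r,s$ and an optimal plan $w$ for them. Let $\delta$ be the smallest non-zero entry of $w$. Write $\|r'-r\|_{\mathrm{TV}}=\max_{A\subset\mathcal X}|r'(A)-r(A)|$, and for $h_1,h_2\in\mathbb R^{\mathcal X}$ define

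$$
\phi(h_1,h_2)=\sup_{(u,v)\in\Phi_p^*(r,s)}\big\{\langle h_1,u\rangle+\langle h_2,v\rangle\big\}.\tag{8}
$$

**Theorem 2.** *Let $r',s'$ be probability vectors with $\varepsilon:=\|r'-r\|_{\mathrm{TV}}+\|s'-s\|_{\mathrm{TV}}<\delta$. Then $\Phi_p^*(r',s')\subset\Phi_p^*(r,s)$ and*

$$
W_p^p(r',s')-W_p^p(r,s)=\phi(r'-r,\,s'-s),\tag{9}
$$

*where the supremum on the right is attained.*

*Proof.* Take $(u,v)\in\Phi_p^*(r,s)$ and $(u',v')\in\Phi_p^*(r',s')$. Put $f=u'-u$ and $g=v-v'$, so that

$$
f_x-g_y=(u'_x+v'_y)-(u_x+v_y).
$$

Let $(\xi,\eta)$ have law $w$, and let the law of $(\xi',\eta')$ be an optimal plan for $(r',s')$. Both brackets above are at most $d^p(x,y)$. By (7), the second attains this bound at $(\xi,\eta)$ and the first attains it at $(\xi',\eta')$. Hence, almost surely,

$$
f_\xi\le g_\eta\qquad\text{and}\qquad f_{\xi'}\ge g_{\eta'}.
$$

Using in turn the first of these inequalities, the definition of $\varepsilon$, and the second inequality, we get for every real $t$

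$$
\begin{aligned}
P(f_\xi\le t<g_\eta)&=P(f_\xi\le t)-P(g_\eta\le t)\\
&\le P(f_{\xi'}\le t)-P(g_{\eta'}\le t)+\varepsilon\ \le\ \varepsilon.
\end{aligned}\tag{10}
$$

If $f_x<g_y$ for some pair with $w_{x,y}>0$, then at $t=f_x$ the left side would be at least $w_{x,y}\ge\delta>\varepsilon$. So $f_\xi=g_\eta$ almost surely. This means $u'_\xi+v'_\eta=u_\xi+v_\eta=d^p(\xi,\eta)$, and (7) gives $(u',v')\in\Phi_p^*(r,s)$.

The maximum in (6) for $(r',s')$ may therefore be taken over $\Phi_p^*(r,s)$ alone. On that set its objective equals $W_p^p(r,s)+\langle r'-r,u\rangle+\langle s'-s,v\rangle$, which proves (9). ∎

### 2.4 Proof of Theorem 1

Let $V$ be the vector space of pairs $h=(h_1,h_2)$ in which each of $h_1,h_2\in\mathbb R^{\mathcal X}$ has entries summing to zero. Let $h\in V$. Since $r$ and $s$ have positive entries, Theorem 2 applies to $(r,s)+th$ for small $t>0$. So the supremum in (8) is attained at $th$, and by scaling also at $h$. Thus $\phi$ is real-valued on $V$. As a supremum of linear functions it is convex, and hence continuous on $V$.

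In the two-sample cases write $(\hat r,\hat s,\rho)=(\hat r_n,\hat s_m,\rho_{n,m})$. In the one-sample cases write $(\hat r,\hat s,\rho)=(\hat r_n,s,\sqrt n)$ and $\lambda=1$, taking $s=r$ for a). Note that $\rho_{n,m}^2/n\to\lambda$ and $\rho_{n,m}^2/m\to1-\lambda$. In every case the central limit theorem gives, in $V$,

$$
\hat Z:=\rho\,(\hat r-r,\ \hat s-s)\Rightarrow Z:=\big(\sqrt\lambda\,G,\ \sqrt{1-\lambda}\,H\big).
$$

Since $\rho\to\infty$, the pair $(\hat r,\hat s)$ satisfies the hypothesis of Theorem 2 with probability tending to one. On that event,

$$
\rho\,\big(W_p^p(\hat r,\hat s)-W_p^p(r,s)\big)=\phi(\hat Z).\tag{11}
$$

By continuous mapping,

$$
\rho\,\big(W_p^p(\hat r,\hat s)-W_p^p(r,s)\big)\Rightarrow\phi(Z).\tag{12}
$$

It remains to take $p$-th roots.

**a) and c).** Here $r=s$. The plan with $\xi=\eta$ has cost zero, so it is optimal, and it gives positive mass to every pair $(x,x)$. By (7), $\Phi_p^*(r,r)=\{(u,-u):u\in\Phi_p^*\}$. Therefore

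$$
\phi(Z)=\max_{u\in\Phi_p^*}\big\langle\sqrt\lambda\,G-\sqrt{1-\lambda}\,H,\ u\big\rangle,
$$

and $\sqrt\lambda\,G-\sqrt{1-\lambda}\,H$ has the same law as $G$. Both sides of (12) are non-negative, and applying $t\mapsto t^{1/p}$ gives (2) and (4).

**b) and d).** Here $T:=W_p^p(r,s)>0$. By (12), $\hat T:=W_p^p(\hat r,\hat s)$ tends to $T$ in probability. The quotient $q(t)=(t^{1/p}-T^{1/p})/(t-T)$ extends continuously to $t=T$, with $q(T)=\frac1pW_p^{1-p}(r,s)$. By (12) and Slutsky's lemma,

$$
\rho\,(\hat T^{1/p}-T^{1/p})=q(\hat T)\,\rho\,(\hat T-T)\Rightarrow q(T)\,\phi(Z).
$$

This is (3) and (5). ∎

**Remark 1.** For $p=1$, parts b) and d) are (12) itself. They therefore also hold at $r=s$, with the prefactor read as $1$.

**Remark 2.** Theorem 2 allows $r$ and $s$ to have zero entries. In that case, restrict $V$ to pairs with $h_1$ vanishing outside the support of $r$ and $h_2$ outside that of $s$. The proofs of (12), b) and d) are then unchanged. Parts a) and c) hold with $\mathcal X$ replaced by the support of $r$.

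## 3 Application: speed of convergence

Sommerfeld and Munk (2018) examine by simulation the Kolmogorov distance between the two sides of (2). The explicit radius in Theorem 2 leads to a bound on it. This section is not needed for Theorem 1.

**Corollary 1.** *For all sample sizes, the identity* (11) *fails with probability at most $4^Ne^{-2\rho^2\delta^2}$. For $N\ge2$, the Kolmogorov distance between the two sides of* (2) *is at most*

$$
\frac{C\,N^{1/4}}{\sqrt n}\sum_{x\in\mathcal X}r_x^{-1/2}+4^N\exp\Big(-2n\min_xr_x^2\Big),
$$

*where $C$ is an absolute constant.*

*Proof.* The quantity $\|\hat r-r\|_{\mathrm{TV}}+\|\hat s-s\|_{\mathrm{TV}}$ is the maximum of $(\hat r-r)(A)+(\hat s-s)(B)$ over the $4^N$ pairs of subsets $A,B\subset\mathcal X$. Each of these is a sum of independent centered variables, taking values in intervals whose squared lengths add up to $\rho^{-2}$. By the inequality of Hoeffding (1963, Theorem 2), such a sum is at least $\delta$ with probability at most $e^{-2\rho^2\delta^2}$. A union bound and Theorem 2 give the first claim.

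For the second claim we use the theorem of Bentkus (2003). Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors in $\mathbb R^k$ with identity covariance. Then the law of $n^{-1/2}\sum_i\zeta_i$ and the standard Gaussian law differ by at most $Ck^{1/4}n^{-1/2}E\|\zeta_1\|^3$ on every convex Borel set.

Take $\zeta_i=\big((\mathbf 1\{X_i=x\}-r_x)/\sqrt{r_x}\big)_{x\in\mathcal X}$. These vectors lie in the hyperplane orthogonal to $(\sqrt{r_x})_x$ and have identity covariance there. Since $\|\zeta_1\|^2=1/r_{X_1}-1$, we have $E\|\zeta_1\|^3\le\sum_xr_x^{-1/2}$.

The sublevel sets of $\phi$ in $V$ are closed and convex, and rescaling coordinates preserves this. So the first term of the bound controls the Kolmogorov distance between $\phi(\sqrt n(\hat r_n-r),0)$ and $\phi(G,0)$. The second term bounds the probability that (11) fails, because $\delta=\min_xr_x$ for the diagonal plan. Finally, taking $p$-th roots does not change the Kolmogorov distance. ∎

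## 4 Discussion

**Sharpness of the radius.** The constant $\delta$ in Theorem 2 cannot be increased in general. Let $\mathcal X=\{0,1,2\}\subset\mathbb R$, $p=2$ and $r=s=(a,\delta,a)$, where $0<\delta<a$ and $2a+\delta=1$. For $0<\varepsilon\le a$, take $r'=(a+\varepsilon,\delta,a-\varepsilon)$ and $s'=s$. The right side of (9) is $\varepsilon\max_{u\in\Phi_2^*}(u_0-u_2)=2\varepsilon$. The feasible pair $u=(4,1,0)$, $v=(-4,-3,0)$ shows that the left side is at least $4\varepsilon-2\delta$. So (9) fails as soon as $\varepsilon>\delta$.

**Other costs and dependent data.** The proof of Theorem 2 uses no property of $d^p$, so (9) and (12) hold for the optimal value under any real cost matrix. The sampling scheme enters (12) only through $\rho\to\infty$ and $\hat Z\Rightarrow Z$. Hence (12) holds, with the appropriate $Z$, for any random probability vectors with these two properties.

**Beyond finite spaces.** Inequality (10) does not require finite support, but the conclusion drawn from it requires $\delta>0$. The argument therefore does not replace the differentiability methods of Section 1.2 for countably infinite or continuous supports.
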